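# SOLVING HYPERBOLIC PROGRAMS BY THEIR DERIVATIVE RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a hyperbolic program of degree $n$ by repeatedly solving its derivative relaxations of degree $k$, for any $2\le k\le n$. Assuming the cone is regular and the starting point lies on the central path, $O(\sqrt{n/k}\,\ln(1/\epsilon))$ relaxations reduce the duality gap by a factor $\epsilon$. Conversely, consider a deterministic method that sees the linear equations only through conic subproblems of degree, or barrier parameter, at most $k$. If $k/n$ is below an absolute constant and $\epsilon\le 1/20$, we show that it needs $\Omega(\min\{n,\sqrt{n/k}\,\ln(1/\epsilon)\})$ subproblems, already for linear programming.

*Key words and phrases.* hyperbolic programming, derivative cone, central swath, potential reduction, oracle complexity.

## 1. Introduction

Renegar [11] attached to a hyperbolic program of degree $n$, and to each point $e$ interior to its cone, a sequence of relaxations having degrees $n-1,\dots,1$. In [12] he proposed moving $e$ towards the optimal solution of a relaxation. He proved that the resulting trajectories lead to optimality, found the central path among the trajectories for degree 2, and asked whether higher degrees get there more quickly.

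To our knowledge, global iteration bounds are available only for relaxations to quadratic cones. Litvinchev [4] obtained $O(n\ln(1/\epsilon))$ iterations for linear programming. Chua [2] obtained $O(\sqrt n\ln(1/\epsilon))$ for symmetric cones, as did Renegar and Sondjaja [13] for all hyperbolicity cones. For higher degrees, Zinchenko proved local convergence results for non-degenerate linear programs (see [17] and [12, §2]).

We answer the question, measuring speed by the number of relaxations solved. Degree $k$ improves the bound by a factor $\sqrt k$ (Theorem 1). The algorithm steps in Renegar's direction when the relaxation has an optimal solution, and along a recession direction otherwise. The step length comes from maximizing the hyperbolic polynomial along a line.

The factor $\sqrt k$ is best possible for deterministic methods, when $k/n$ is small and the count does not exceed $n$ (Theorem 5). This holds even if a method may use arbitrary cones of barrier parameter $k$, arbitrary objectives, and unlimited computation between subproblems. In this sense, no family of relaxations improves on the derivative relaxations.

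The upper bound uses the Tanabe–Todd–Ye potential function in the manner of Ye [16], together with a known estimate for roots of derivatives (Lemma 2). Its other ingredient is an estimate in the opposite direction (Lemma 3). The lower bound uses a resisting oracle, in the tradition of Nemirovski and Yudin [5]. Lower bounds such as those in [8] and [15] concern prescribed kinds of interior-point steps.

## 2. Fundamentals

Throughout, $p$ is a hyperbolic polynomial of degree $n$, with open hyperbolicity cone $\Lambda_{++}$. We assume the closure $\Lambda_+$ is regular, that is, contains no line. For $e\in\Lambda_{++}$, the eigenvalues of $x$ are the real numbers given by
$$p(x+te)=p(e)\prod_{j=1}^n\big(t+\lambda_{j,e}(x)\big).$$
Their sum is the linear functional $\mathrm{trace}_e(x)=D\ln p(e)\,x$.

> Fix $2\le k\le n$. The *derivative cone of degree $k$*, denoted $\Gamma_e$, consists of the points $x$ for which the $(n-k)^{\rm th}$ derivative of $t\mapsto p(x+te)$ has no positive root.

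In the notation of [11], $\Gamma_e=\Lambda^{(n-k)}_{+,e}$. It is a regular hyperbolicity cone of degree $k$ which contains $\Lambda_+$. Moreover,
$$\Gamma_e=\{x:\sigma_j(\lambda_e(x))\ge0,\ j=1,\dots,k\},\tag{1}$$
where $\sigma_j$ is the $j^{\rm th}$ elementary symmetric polynomial ([11], §§4, 5).

We consider a hyperbolic program and its relaxations:
$$\mathrm{HP}:\ \min\{c^*x: Ax=b,\ x\in\Lambda_+\},\qquad \mathrm{HP}_e:\ \min\{c^*x: Ax=b,\ x\in\Gamma_e\}.$$
A point $e\in\Lambda_{++}$ with $Ae=b$ is *strictly feasible*. A functional $s^*=c^*-y^*A$ interior to the dual cone $\Lambda_+^*$ is *strictly dual feasible*. Its objective value is $\mathrm{obj}(s^*):=y^*b$. Thus, $s^*x=c^*x-\mathrm{obj}(s^*)$ whenever $Ax=b$.

The function $-\ln p$ is a self-concordant barrier [3]. On the interior of $\Lambda_+^*$, consider the conjugate barrier
$$F(s^*):=\max_{z\in\Lambda_{++}}\big(\ln p(z)-s^*z\big).$$
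The maximizer is the unique $z$ satisfying $\mathrm{trace}_z=s^*$. The function $F$ is differentiable, has gradient $-z$, and tends to infinity at the boundary of $\Lambda_+^*$ ([10], §3.3; [11], Theorem 27).

Distance from the central path is measured by
$$\psi(e,s^*):=n\ln\frac{s^*e}{n}+n-\ln p(e)+F(s^*).$$
Taking $z=ne/s^*e$ in the definition of $F$ shows $\psi\ge0$. Equality holds precisely when $s^*$ is a multiple of $\mathrm{trace}_e$. For feasible pairs, this says the pair is central.

## 3. The Iteration

Assume $e$ is strictly feasible. By *solving* $\mathrm{HP}_e$ we mean producing one of the following:

- an optimal solution $x$, in which case we set $\omega=1$;
- a non-zero $x\in\Gamma_e$ with $Ax=0$ and $c^*x\le0$, in which case we set $\omega=0$.

At least one of the two exists, because without the second, the level sets of $\mathrm{HP}_e$ are compact. If both exist, either will do.

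> Let $\tau$ be the largest maximizer of $p(e+\tau x)$ subject to $\tau\ge0$, $\omega\tau\le1$ and $e+\tau x\in\Lambda_+$. The *next iterate* is
> $$e_+:=\frac{e+\tau x}{1+\omega\tau}.$$

When a strictly dual feasible functional exists, $\omega=0$ implies $x\notin\Lambda_+$, so $\tau$ is well defined. Clearly, $e_+$ is strictly feasible and $c^*e_+\le c^*e$.

**Theorem 1.** *Assume $\Lambda_+$ is regular and $2\le k\le n$. Let $e_0$ be strictly feasible, let $s_0^*$ be strictly dual feasible, and let $e_1,\dots,e_T$ be the iterates. Let $v$ be the largest among $\mathrm{obj}(s_0^*)$ and the values $c^*x$ from the steps with $\omega=1$, so that $v$ is a lower bound for the optimal value of* HP. *If $0<\epsilon<1$ and*
$$T\ \ge\ 16\sqrt{\frac nk}\,\ln\frac1\epsilon+\frac{8\,\psi(e_0,s_0^*)}{k},$$
*then $c^*e_T-v\le\epsilon\, s_0^*e_0$.*

The proof rests on two estimates for the derivative cone. The first shows the cone to be large. It comes from the barrier method of Batson, Spielman and Srivastava [1], and appears in [9, Theorem 1.4], where it is credited to Marcus. We include a short proof.

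**Lemma 2.** *If $e,z\in\Lambda_{++}$, then $z-\dfrac{n-k}{\mathrm{trace}_z(e)}\,e\in\Gamma_e$.*

*Proof.* Let $\beta:=1/\mathrm{trace}_z(e)$. Let $\phi$ be a polynomial of degree at least 2 with only real roots $r_j$. Assume $t$ exceeds every root and $\beta\phi'(t)/\phi(t)\le1$. We claim that $\phi'$ and $t-\beta$ satisfy the same two conditions.

Since $\sum_j\beta/(t-r_j)\le1$, each term is less than 1. Hence $t-\beta$ exceeds the roots of $\phi$, and thus those of $\phi'$. The positive numbers $u_j:=\beta/(t-\beta-r_j)$ satisfy $\sum u_j/(1+u_j)\le1$. By Cauchy–Schwarz, $(\sum u_j)^2\le\sum u_j(1+u_j)$. Therefore,
$$\beta\,\frac{\phi''(t-\beta)}{\phi'(t-\beta)}=\frac{(\sum u_j)^2-\sum u_j^2}{\sum u_j}\le1,$$
as claimed. Apply the claim $n-k$ times, starting from $\phi(t)=p(z+te)$ and $t=0$. $\square$

The second estimate shows the cone is not too large. Along each of its directions outside $\Lambda_+$, the polynomial grows by a factor exponential in $k$ before the boundary is reached.

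**Lemma 3.** *If $x\in\Gamma_e\setminus\Lambda_+$, there exists $\tau>0$ for which $e+\tau x\in\Lambda_{++}$ and*
$$\ln p(e+\tau x)\ge\ln p(e)+\tfrac14(k-1).$$

*Proof.* Let $\phi$ be a polynomial with only real roots $r_j$, and with least positive root $\tau_0$. Assume $\phi(0)>0$ and $\phi'(0),\dots,\phi^{(k)}(0)\ge0$. We show by induction on $k\ge1$ that
$$\max_{[0,\tau_0]}\phi\ \ge\ \exp\big(\tfrac14(k-1)\big)\,\phi(0).$$
By (1), this applies to $\phi(\tau)=p(e+\tau x)=p(e)\sum_j\sigma_j(\lambda_e(x))\tau^j$, giving the lemma.

The case $k=1$ is trivial, so assume $k\ge2$. At a point $t$ which is not a root, let $\mu_j:=1/(t-r_j)$. Then
$$\phi'/\phi=\sum\mu_j,\qquad \phi''/\phi=\Big(\sum\mu_j\Big)^2-\|\mu\|^2.\tag{2}$$
In particular, $\phi''(0)\ge0$ forces $\phi'(0)>0$. Thus $\phi'$ has a least positive root $\tau_1<\tau_0$.

Let $t$ maximize $\phi'$ on $[0,\tau_1]$. Then $\phi''(t)\ge0$, because $t$ is either 0 or an interior maximizer. Since $\phi'/\phi$ decreases on $[0,\tau_0)$, the inductive hypothesis applied to $\phi'$ gives
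$$\frac{\phi(t)}{\phi(0)}\ge\frac{\phi'(t)}{\phi'(0)}\ge\exp\big(\tfrac14(k-2)\big).$$
By (2), $\sum\mu_j\ge\|\mu\|$ at $t$. Let $u:=1/(2\|\mu\|)$. Since $|u\mu_j|\le\frac12$, we have $t+u<\tau_0$ and
$$\ln\frac{\phi(t+u)}{\phi(t)}=\sum\ln(1+u\mu_j)\ge u\sum\mu_j-u^2\|\mu\|^2\ge\tfrac14.\qquad\square$$

*Proof of Theorem 1.* We may assume $c^*e_T>v$. Let $\nu:=2\sqrt{nk}$, and let $D$ be the set of strictly dual feasible functionals with $\mathrm{obj}(s^*)\le v$. Note that $s_0^*\in D$. For an iterate $e$, define
$$\Phi(e,s^*):=\nu\ln s^*e+\psi(e,s^*),\qquad\Psi(e):=\min_{s^*\in D}\Phi(e,s^*).$$
The minimum is attained. Indeed, on a sublevel set, $\psi\ge0$ bounds $s^*e$ above, so the set is bounded. Also, $s^*e\ge c^*e_T-v>0$ bounds $F(s^*)$ above, so the set stays away from the boundary of $\Lambda_+^*$.

We show that each step decreases $\Psi$ by at least $\frac14(k-1)$. Consider a step from $e$, with data $x,\omega,\tau$, and let $s^*$ attain $\Psi(e)$.

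First we claim that
$$\omega=1\quad\Rightarrow\quad \frac{s^*x}{s^*e}\le\frac{k}{\nu+k}.\tag{3}$$
If $\mathrm{obj}(s^*)=v$, then $s^*x=c^*x-v\le0$, and the claim holds. Otherwise, $s^*$ is a local minimizer of $\Phi(e,\cdot)$ among all strictly dual feasible functionals. Writing $s^*=\mathrm{trace}_z$, the first-order condition is $Az=\frac{n+\nu}{s^*e}\,b$. By Lemma 2,
$$w:=z-\frac{n-k}{s^*e}\,e\in\Gamma_e.$$
We have $Aw=\frac{\nu+k}{s^*e}\,b$. Since $s^*z=n$, we also have $s^*w=k$. Thus $\frac{s^*e}{\nu+k}\,w$ is feasible for $\mathrm{HP}_e$, and optimality of $x$ yields (3).

Now let $\gamma:=\ln p(e+\tau x)-\ln p(e)\ge0$. By homogeneity,
$$\Phi(e_+,s^*)-\Phi(e,s^*)=(n+\nu)\ln\Big(1+\tau\frac{s^*x}{s^*e}\Big)-\nu\ln(1+\omega\tau)-\gamma.\tag{4}$$
If $\omega=0$, then $s^*x\le0$, and Lemma 3 shows (4) is at most $-\frac14(k-1)$.

Assume $\omega=1$. Since $k\le\sqrt{nk}$, we have $(n+\nu)k\le\sqrt{nk}\,(\nu+k)$. Using (3) and $\ln(1+\tau)\ge\tau\ln2$, we find that (4) is at most
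$$\tau\sqrt{nk}\,(1-2\ln2)-\gamma\ \le\ -\tfrac14\tau k-\gamma.\tag{5}$$
If $\tau=1$, this is the desired decrease. If $\tau<1$, then by concavity of $\ln p$, the step maximizes $p$ over the whole of $\{e+tx:t\ge0\}\cap\Lambda_+$, and $x\notin\Lambda_+$. Lemma 3 then gives $\gamma\ge\frac14(k-1)$.

Finally, since $\frac14(k-1)\ge k/8$,
$$\nu\ln(c^*e_T-v)\le\Psi(e_T)\le\nu\ln s_0^*e_0+\psi(e_0,s_0^*)-Tk/8,$$
from which the theorem follows. $\square$

## 4. Other Relaxations

To compare derivative cones with their competitors, we isolate a property shared by all cones of small degree or small barrier parameter. From here on, dual cones are taken with respect to an inner product.

> A convex cone $K$ has *effective degree at most $k$* if all finite lists $x_a\in K$, $s_a\in K^*$ satisfy
> $$\sum_a\sqrt{\langle s_a,x_a\rangle}\ \le\ \sqrt{k\,\Big\langle\sum_a s_a,\sum_a x_a\Big\rangle}.\tag{6}$$

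The inequality is a relative of the lower bound on barrier parameters due to Nesterov and Nemirovskii [7, §2.3].

**Proposition 4.** *A hyperbolicity cone of degree $k$ has effective degree at most $k$. So does a regular cone having a logarithmically homogeneous self-concordant barrier of parameter $k$. Bounds on effective degree pass to closures, duals, linear images, and linear preimages of closed cones. They add under Cartesian products.*

*Proof.* For the first two statements, we may assume by continuity that $x:=\sum x_a$ is interior. There is a linear functional $\ell$, non-negative on $K$, for which $\ell(x)=k$ and $\ell(u)x-u\in K$ whenever $u\in K$. For a hyperbolicity cone, take $\ell=\mathrm{trace}_x$. For a barrier, take the negative of its differential at $x$. Then $\ell(u)$ bounds the local norm of $u$, and the unit Dikin ball lies in $K$ ([7], §§2.1, 2.3).

Consequently, $\langle s_a,x_a\rangle\le\ell(x_a)\langle s_a,x\rangle$, and Cauchy–Schwarz gives (6).

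Closures and duals are handled by the continuity and symmetry of (6). For images, $s\in(BK)^*$ iff $B^Ts\in K^*$. For preimages, $B^{-1}K=(B^TK^*)^*$. For products, use $\sqrt{a+b}\le\sqrt a+\sqrt b$ and Cauchy–Schwarz. $\square$

Let $\mathbf 1$ be the vector of all ones. For a subspace $L\subseteq\mathbb R^n$, consider the linear program
$$\mathrm{val}(L):=\min\{\langle\mathbf 1,x\rangle: x\in\mathbf 1+L,\ x\ge0\}.$$
The dual feasible vectors are the non-negative $s\in\mathbf 1+L^\perp$. The pair $x=s=\mathbf 1$ is central, with duality gap $n$. We regard $L$ as unknown, to be explored by solving subproblems.

> A *query of degree $k$* is a closed convex function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, finite near 0, for which the closed cone $\mathrm{Epi}(h)$ generated by $\{(d,r,1):h(d)\le r\}$ has effective degree at most $k$.
>
> An *answer* is either a minimizer $d$ of $h$ on $L$, together with a multiplier $g\in\partial h(d)\cap L^\perp$, or a recession direction of $h$ lying in $L$.

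Here a *recession direction* is a vector $d\ne0$ satisfying $h(td)\le h(0)$ for all $t\ge0$. A method must work whichever valid answer it receives. It can exclude recession directions by confining $h$ to a ball, which adds at most 2 to the degree.

For example, replace the orthant by any closed convex cone $K$ of effective degree at most $k$ having $\mathbf 1$ in its interior, and choose any linear objective. In the variable $d=x-\mathbf 1$, this is a query of degree $k+2$, because $\mathrm{Epi}(h)$ is a preimage of $K\times\mathbb R_+^2$. The cone may be described with any number of auxiliary variables. Convex quadratic functions are queries of degree 2.

**Theorem 5.** *There is an absolute constant $\kappa>0$ with the following property. Assume $1\le k\le\kappa n$ and $0<\epsilon\le1/20$. A deterministic method which, using queries of degree $k$, determines $\mathrm{val}(L)$ to within $\epsilon n$ for every $L$ must in the worst case make at least*
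$$\kappa\,\min\Big\{n,\ \sqrt{\frac nk}\,\ln\frac1\epsilon\Big\}$$
*queries.*

**Corollary 6.** *For integers $4\le k\le\kappa n$ and for $0<\epsilon\le1/20$, the least worst-case number of queries for a deterministic method is $\Theta(\min\{n,\sqrt{n/k}\,\ln(1/\epsilon)\})$.*

*Proof.* For the upper bound, either apply Theorem 1 with derivative cones of degree $k-2$, or determine $L$ by projecting the $n$ unit vectors onto it. $\square$

The next two sections prove Theorem 5. In §5 we show that every query admits an answer having large entries on a few coordinates and moderate norm elsewhere. In §6 we pivot on those coordinates, leaving a linear program of the original form with four fewer variables and a slightly smaller gap.

## 5. Spikes

Let $R$ be a finite index set, and let $M:=4096k$. Let $I,J$ be disjoint ordered pairs of indices, and let $R':=R\setminus(I\cup J)$.

> Vectors $y,f\in\mathbb R^R$ form a *spiked pair* on $I,J$ if $\langle y,f\rangle=0$ and
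> $$y_I,f_J\in[1,3]\times[-3,-1],\qquad \|y_J\|,\|f_I\|\le M,\qquad\|y_{R'}\|,\|f_{R'}\|\le\sqrt M.$$

**Proposition 7.** *Let $h$ be a query of degree $k$ on $\mathbb R^R$, and let $G\subseteq R$ have at least $400k$ elements. There is a spiked pair with $I,J\subset G$ such that either $y$ is a recession direction of $h$, or a non-negative multiple of $y$ minimizes $h$ on $f^\perp$.*

We prepare with two lemmas about closed convex cones $K\subseteq\mathbb R^R$. Let $\alpha:=1/(4\sqrt k)$. Call an index $j$ *free* for $K$ if the unit ball contains both a point of $K$ with $x_j\ge\alpha$ and a point of $K$ with $x_j\le-\alpha$. Call $K$ *wide* if at least $131k$ indices in $G$ are free for it.

By compactness and the finiteness of $G$, an intersection of nested wide cones is wide.

**Lemma 8.** *If $K$ has effective degree at most $k$, then $K$ or $K^*$ is wide.*

*Proof.* For every vector $u$, we have $\max\{\langle u,x\rangle:x\in K,\|x\|\le1\}=\mathrm{dist}(-u,K^*)$.

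Assume $j$ is free for neither cone. Then there are $x^j\in K$ and $s^j\in K^*$, each within distance $\alpha$ of the $j^{\rm th}$ unit vector or of its negative. The two signs agree, because $\langle s^j,x^j\rangle\ge0$. Hence $\langle s^j,x^j\rangle\ge1-2\alpha-\alpha^2\ge7/16$.

If there are $m$ such indices, (6) gives
$$\tfrac{\sqrt7}{4}\,m\le\sqrt k\,(\sqrt m+\alpha m)=\sqrt{km}+\tfrac14m,$$
so $m\le6k$. Half of the remaining indices in $G$ are free for one of the cones. $\square$

**Lemma 9.** *If $K$ is wide, there is a spiked pair with $y\in K$. If $K^*$ is wide, there is one with $f\in K^*$. If both are wide, there is one with $y\in K$ and $f\in K^*$. In each case, $I,J\subset G$.*

*Proof.* Assume $K$ is wide. We first find $I\subset G$, avoiding any two prescribed indices, and $y^0\in K$ satisfying
$$y^0_I=(2,-2),\qquad\|y^0\|\le\tfrac12\sqrt M.\tag{7}$$
More than $128k$ free indices are available. For each such $i$, choose $x^i,z^i\in K$ of norm at most 1, with $x^i_i=\alpha$ and $z^i_i=-\alpha$. Each of these vectors has at most $64k$ entries exceeding $\alpha/2$ in magnitude. By counting, some ordered pair $I=(i,i')$ satisfies $|x^i_{i'}|,|z^{i'}_i|\le\alpha/2$. Necessarily $i\ne i'$. The combination of $x^i$ and $z^{i'}$ which equals $(2,-2)$ on $I$ has both coefficients in $(0,4/\alpha]$. Its norm is at most $8/\alpha=\frac12\sqrt M$, proving (7).

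For the first statement, take $y=y^0$ and any pair $J\subset G\setminus I$. Let $f_J=(2,-2)$, $f_{R'}=0$ and $f_I=-\frac18\langle y_J,f_J\rangle y_I$. The second statement is symmetric.

For the third, choose $y^0\in K$ as in (7), and likewise choose $f^0\in K^*$ for a pair $J$ disjoint from $I$. Let $W$ be diagonal, with entries $M/4$ on $I$, $4/M$ on $J$, and 1 on $R'$. Let $y$ minimize
$$\tfrac12\langle y-y^0,W(y-y^0)\rangle+\langle f^0,y\rangle$$
over $K$, and put $f:=f^0+W(y-y^0)$. The optimality conditions say $f\in K^*$ and $\langle y,f\rangle=0$. Hence
$$\langle y-y^0,W(y-y^0)\rangle=\langle y-y^0,f-f^0\rangle\le\langle y^0,f^0\rangle\le M/4.$$
Thus, on $I$, $J$ and $R'$, the vector $y-y^0$ has norms at most $1$, $M/4$ and $\frac12\sqrt M$, respectively. For $f-f^0$, the norms are at most $M/4$, $1$ and $\frac12\sqrt M$. The pair is therefore spiked. $\square$

*Proof of Proposition 7.* If 0 minimizes $h$, any spiked pair will do, so assume otherwise. For $\inf h<u<h(0)$, let $K_u$ be the closed cone generated by $\{d:h(d)\le u\}$. It is the closure of a projection of a slice of $\mathrm{Epi}(h)$, so it has effective degree at most $k$. Each of its non-zero points is a recession direction or has a positive multiple at which $h\le u$ ([14], Theorem 9.6).

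We make two observations.

(a) Let $\inf h\le v<h(0)$, and let $y\ne0$ lie in $K_u$ for all $u>v$. If $y$ is not a recession direction, then $h(\lambda y)\le v$ for some $\lambda>0$. Indeed, the sets $\{\lambda\ge0:h(\lambda y)\le u\}$ are non-empty, compact and nested.

(b) If $f\ne0$ and $\langle f,\cdot\rangle\ge0$ on $\{h<v\}$, then $h\ge v$ on $f^\perp$. Indeed, since $h$ is finite near 0, its domain contains a point $d$ with $\langle f,d\rangle<0$. A point of $f^\perp\cap\{h<v\}$ could be moved slightly towards $d$, giving a contradiction.

The cones $K_u$ increase with $u$. Let $v$ be the infimum of the levels $u$ at which $K_u$ is wide, with $v=h(0)$ if there are none. Then $K_u$ is wide for $u>v$. By Lemma 8, $K_u^*$ is wide for $u<v$.

If $v=\inf h$, apply Lemma 9 to obtain $y\in\bigcap K_u$, and use (a). If $v=h(0)$, apply it to obtain $f\in\bigcap K_u^*$, and use (b).

In the remaining case, $K_v=\bigcap_{u>v}K_u$, by (a). Also, $K_v^*=\bigcap_{u<v}K_u^*$, because $\{h<v\}$ is dense in $\{h\le v\}$. Both cones are therefore wide, and Lemma 9 gives a spiked pair with $y\in K_v$ and $f\in K_v^*$. Now use (a) and (b) together. $\square$

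## 6. The Adversary

Let $0<\eta\le\frac12$ be a small absolute constant, to be fixed at the end. Constants implied by $O(\cdot)$ are absolute and do not depend on $\eta$. Put
$$\theta:=\frac1\eta\sqrt{\frac Mn},\qquad q:=1-\theta.$$
We take $\kappa$ small enough that $k\le\kappa n$ implies $\theta\le\eta$. Then $n\ge16M$, and
$$\sqrt{Mn}=\eta\theta n,\qquad1\le M\le\theta^2n\le\eta\theta n.\tag{8}$$

Given a spiked pair, define matrices $P\in\mathbb R^{R'\times I}$ and $Q\in\mathbb R^{R'\times J}$ by
$$Py_I=y_{R'},\qquad Qf_J=f_{R'},\qquad P\mathbf 1=Q\mathbf 1=\theta\mathbf 1.$$
If $f_J=(a,-b)$, the columns of $Q$ are $(b\theta\mathbf 1+f_{R'})/(a+b)$ and $(a\theta\mathbf 1-f_{R'})/(a+b)$. Thus each column has the form
$$\rho\,\theta\mathbf 1+\rho'f_{R'},\qquad\tfrac14\le\rho\le\tfrac34,\quad|\rho'|\le\tfrac12.\tag{9}$$
The same holds for $P$, with $y$ in place of $f$.

**Lemma 10.** *Assume $|R|\le n$. There are $2\times2$ matrices $H,H'$, of norm $O(\eta\theta n)$, satisfying*
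$$Hy_I=-y_J,\qquad H'f_J=-f_I,\qquad H^T+H'=P^TQ.$$

*Proof.* Let $w:=P^Tf_{R'}+f_I$. Since $\langle y,f\rangle=0$, we have $\langle y_I,w\rangle=-\langle y_J,f_J\rangle$. Let $\Pi$ be the orthogonal projection onto $y_I^\perp$, and put
$$H:=-\frac{y_Jy_I^T}{\|y_I\|^2}+\frac{f_Jw^T\Pi}{\|f_J\|^2},\qquad H':=P^TQ-H^T.$$
Then $Hy_I=-y_J$ and $H^Tf_J=w$, whence $H'f_J=-f_I$. By (9), $\|P\|,\|Q\|=O(\theta\sqrt n)$. The bounds now follow from (8). $\square$

We write vectors in blocks indexed by $I,J,R'$.

> The *extension* of a subspace $L'\subseteq\mathbb R^{R'}$ is
> $$\mathrm{ext}(L'):=\{(u,\ -Q^Td'-Hu,\ d'+Pu):\ u\in\mathbb R^I,\ d'\in L'\}.$$

Taking inner products and counting dimensions shows
$$\mathrm{ext}(L')^\perp=\{(-P^Tg'-H'w,\ w,\ g'+Qw):\ w\in\mathbb R^J,\ g'\in L'^\perp\}.$$
In particular, whatever $L'$ may be,
$$y\in\mathrm{ext}(L')\subseteq f^\perp.\tag{10}$$

The adversary plays $T\le n/8$ rounds, beginning with $R_0=\{1,\dots,n\}$. In round $t$ it names a set $G_t\subseteq R_{t-1}$. It obtains a spiked pair $y^t,f^t\in\mathbb R^{R_{t-1}}$ with $I_t,J_t\subset G_t$, and sets $R_t:=R_{t-1}\setminus(I_t\cup J_t)$. Thus $m_t:=|R_t|\ge n/2$.

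The purpose of $G_t$ is to keep new spikes away from the large entries of earlier pairs. For $j\in R_r$, let $a_r(j):=|y^r_j|+|f^r_j|$.

**Lemma 11.** *There is a rule for choosing $G_t$ from the earlier rounds such that $|G_t|\ge n/4$ and, whichever spiked pairs are obtained,*
$$\sum_{t=r+1}^Tq^{t-r}\sum_{j\in I_t\cup J_t}a_r(j)=O(\eta)\qquad\text{for every }r.$$

*Proof.* Let $\beta:=12\eta\theta$, and let $\xi_{r,t}$ be the mean of $a_r$ on $I_t\cup J_t$. Define
$$Y_{r,r}:=0,\qquad Y_{r,t}:=\max\{0,\ Y_{r,t-1}+\xi_{r,t}-\beta\},\qquad Z_t:=\sum_{r\le t}q^{t-r}Y_{r,t}^2.$$
For $r<t$, the mean of $a_r^2$ on $R_{t-1}$ is at most $8M/n\le(\beta/4)^2$. Hence the mean of $a_r$ is at most $\beta/4$. Let $G_t$ consist of the indices $j\in R_{t-1}$ satisfying
$$\sum_{r<t}q^{t-r}Y_{r,t-1}\big(a_r(j)-\beta\big)\le0,\qquad\sum_{r<t}q^{t-r}a_r(j)^2\le\beta^2/\theta.$$
By Markov's inequality, each condition fails for at most a quarter of the indices, so $|G_t|\ge n/4$.

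For $j\in G_t$, expanding the square gives
$$\sum_{r<t}q^{t-r}\big(Y_{r,t-1}+a_r(j)-\beta\big)^2\le qZ_{t-1}+2\beta^2/\theta.$$
By convexity, $Z_t$ obeys the same bound. Hence $Z_t\le2\beta^2/\theta^2$ for all $t$, and so $Y_{r,t}\le17\eta\,q^{-(t-r)/2}$.

Since $\xi_{r,t}\le\beta+Y_{r,t}-Y_{r,t-1}$, summation by parts yields
$$\sum_{t=r+1}^Tq^{t-r}\xi_{r,t}\le\frac\beta\theta+\theta\sum_{t=r+1}^{T-1}q^{t-r}Y_{r,t}+q^{T-r}Y_{r,T}\le63\eta.\qquad\square$$

*Proof of Theorem 5.* We first answer the queries, then exhibit two linear programs consistent with the answers.

Let $\mathrm{ext}_t$ be the extension for round $t$. For a subspace $L'\subseteq\mathbb R^{R_t}$, let
$$\mathcal L_t(L'):=\mathrm{ext}_1(\cdots\mathrm{ext}_t(L')\cdots).$$
By induction, $\mathcal L_t(L')=\{d\in V_t:\pi_td\in L'\}$, where $V_t\subseteq\mathbb R^n$ is a subspace and $\pi_t:V_t\to\mathbb R^{R_t}$ is linear and onto. Initially, $V_0=\mathbb R^n$ and $\pi_0$ is the identity. We arrange that the first $t$ answers are valid for every subspace $\mathcal L_t(L')$.

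Let $h$ be the $t^{\rm th}$ query. If $\ker\pi_{t-1}$ contains a recession direction of $h$, answer with it, and choose any spiked pair with $I_t,J_t\subset G_t$. Otherwise, consider
$$\bar h(y):=\inf\{h(d):d\in V_{t-1},\ \pi_{t-1}d=y\}.$$
Because the kernel contains no recession direction, $\bar h$ is closed and proper, finite values are attained, and recession directions of $\bar h$ lift to recession directions of $h$ in $V_{t-1}$ ([14], Theorem 9.2). Moreover, $\bar h$ is finite near 0, and $\mathrm{Epi}(\bar h)$ is the closure of an image of a slice of $\mathrm{Epi}(h)$. Thus $\bar h$ is a query of degree $k$.

Apply Proposition 7 to $\bar h$ and $G_t$, obtaining $y^t,f^t$. If $y^t$ is a recession direction, answer with a lift of it. Otherwise, some $\lambda y^t$ minimizes $\bar h$ on $(f^t)^\perp$, and we answer with a point $d$ attaining $\bar h(\lambda y^t)$. By (10), in either case the answer lies in every $\mathcal L_t(L')$. In the second case, (10) also shows that $d$ minimizes $h$ on $V_t$. Since $h$ is finite near 0, there is a multiplier in $\partial h(d)\cap V_t^\perp$, and it is valid for every $L'$.

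After round $T$, choose $S\subseteq R_T$ with $\big||S|-m_T/2\big|\le n/8$. Let $L_T$ consist of the vectors supported on $S$, and let $L_{t-1}:=\mathrm{ext}_t(L_t)$. All answers are valid for $L_0$. We compute $\mathrm{val}(L_0)$.

Let $x^T$ and $s^T$ be the indicator vectors of $R_T\setminus S$ and $S$. Using the matrices of round $t$, define
$$\begin{aligned}x^{t-1}&:=\big(0,\ \ \mathbf 1+H\mathbf 1+qQ^T(\mathbf 1-x^t),\ \ qx^t\big),\\ s^{t-1}&:=\big(\mathbf 1+H'\mathbf 1+qP^T(\mathbf 1-s^t),\ \ 0,\ \ qs^t\big).\end{aligned}$$
Taking $u=-\mathbf 1$ and $d'=q(x^t-\mathbf 1)$ in the definition of the extension shows, inductively, that $x^t\in\mathbf 1+L_t$. Likewise, $s^t\in\mathbf 1+L_t^\perp$. The two vectors have disjoint supports. Since $\langle x^t-\mathbf 1,s^t-\mathbf 1\rangle=0$, we can write
$$\langle\mathbf 1,x^t\rangle=m_t/2+\delta_t,\qquad\langle\mathbf 1,s^t\rangle=m_t/2-\delta_t.$$
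Summing the entries of $x^{t-1}$, and using $Q\mathbf 1=\theta\mathbf 1$, gives
$$\delta_{t-1}=q^2\delta_t+\big(\langle\mathbf 1,H\mathbf 1\rangle-\theta^2m_t/2\big).\tag{11}$$
The term in parentheses is independent of $S$ and is $O(\eta\theta n)$. For small $\eta$, its magnitude is at most $\theta n/8$. Since $|\delta_T|\le n/8$, it follows that $|\delta_t|\le n/8$ for all $t$.

It remains to check non-negativity. We show, by downward induction on $t$, that
$$0\le x^{t-1}_j\le\theta n\qquad\text{for }j\in J_t.\tag{12}$$
Assume this for the later rounds. The entries of $x^t$ lie in $[0,1]$, except on the sets $J_r$ with $r>t$, where they lie in $[0,q^{r-t-1}\theta n]$. By (8) and Lemma 11,
$$|\langle f^t_{R_t},\mathbf 1-x^t\rangle|\le\sqrt{Mn}+2\theta n\sum_{r>t}q^{r-t}\sum_{j\in J_r}a_t(j)=O(\eta\theta n).$$
Hence, by (8), (9) and Lemma 10, each $j\in J_t$ satisfies
$$x^{t-1}_j=q\rho\,\theta\,(m_t/2-\delta_t)+O(\eta\theta n)$$
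for some $\frac14\le\rho\le\frac34$. The first term lies between $\theta n/64$ and $\theta n/2$. The implied constant does not depend on $t$, so (12) holds once $\eta$ is fixed sufficiently small. The same argument applies to $s^{t-1}$ on $I_t$.

Thus $x^0$ and $s^0$ are feasible and complementary, hence optimal. By (11),
$$\mathrm{val}(L_0)=-q^{2T}|S|+(\text{a quantity independent of }S).$$
Two admissible sets $S$ can differ in size by more than $n/5$. The corresponding optimal values differ by more than $\exp(-4\theta T)\,n/5$. This is at least $2\epsilon n$ when
$$T\le\frac1{4\theta}\ln\frac1{10\epsilon}.$$
A method making at most $T$ queries gives the same output for both programs, and so errs on one of them.

Finally, $\theta=64\eta^{-1}\sqrt{k/n}$, and $\ln\frac1{10\epsilon}\ge\frac15\ln\frac1\epsilon$ for $\epsilon\le1/20$. Decreasing $\kappa$ if necessary completes the proof. $\square$

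## 7. Of Cost

The relaxations in Theorem 1 need not be solved exactly. When $\mathrm{HP}_e$ has an optimal solution $\bar x$, it suffices to use a point $x$, feasible for $\mathrm{HP}_e$, that satisfies
$$c^*(e-x)\ge\Big(1-\tfrac1{24}\sqrt{k/n}\Big)\,c^*(e-\bar x).$$
The right side of (3) then grows by at most $\frac1{24}\sqrt{k/n}$. Since $n+\nu\le3n$, the coefficient $1-2\ln2$ in (5) becomes $\frac98-2\ln2$, which is still below $-\frac14$. The theorem persists, with $v$ defined by the values $c^*\bar x$.

Both theorems count subproblems. The standard interior-point bound for a relaxation of degree $k$ is proportional to $\sqrt k$, which offsets the saving in Theorem 1, and so we claim no improvement in arithmetic complexity. Theorem 1 does not assert that every iterate lies in the central swath of [12], that is, that every relaxation has an optimal solution. Theorem 5 makes no assertion about randomized methods. For general background on oracle models and barrier methods, see [6].

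## References

[1] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. **41** (2012), 1704–1721.

[2] C. B. Chua, The primal-dual second-order cone approximations algorithm for symmetric cone programming, Found. Comput. Math. **7** (2007), 271–302.

[3] O. Güler, Hyperbolic polynomials and interior point methods for convex programming, Math. Oper. Res. **22** (1997), 350–377.

[4] I. S. Litvinchev, A circular cone relaxation primal interior point algorithm for LP, Optimization **52** (2003), 529–540.

[5] A. S. Nemirovski and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[6] Y. Nesterov, *Introductory lectures on convex optimization*, Kluwer, Boston, 2004.

[7] Y. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia, 1994.

[8] Y. Nesterov and M. J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods, Found. Comput. Math. **2** (2002), 333–361.

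[9] M. Ravichandran, Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem, arXiv:1609.04187.

[10] J. Renegar, *A mathematical view of interior-point methods in convex optimization*, SIAM, Philadelphia, 2001.

[11] J. Renegar, Hyperbolic programs, and their derivative relaxations, Found. Comput. Math. **6** (2006), 59–79.

[12] J. Renegar, Central swaths (a generalization of the central path), Found. Comput. Math. **13** (2013), 405–454; arXiv:1005.5495.

[13] J. Renegar and M. Sondjaja, A polynomial-time affine-scaling method for semidefinite and hyperbolic programming, arXiv:1410.6734.

[14] R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, 1970.

[15] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. **62** (1996), 233–252.

[16] Y. Ye, An $O(n^3L)$ potential reduction algorithm for linear programming, Math. Programming **50** (1991), 239–258.

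[17] Y. Zinchenko, Shrink-Wrapping trajectories for linear programming, arXiv:1005.5522.
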